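# How Many Rounds Do Skyline Queries Need?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Groz and Milo asked whether skyline queries with noisy comparisons admit a tradeoff between rounds and comparisons. We answer this question for randomized algorithms with constant error, in every fixed dimension $d\ge2$, when an upper bound $k$ on the skyline size is given.

With the optimal number $O(n\log 2k)$ of noisy comparisons, the best number of rounds is $\Theta(\log k+H(1+\log^*n-\log^*H))$, where $H=\min(k,\lceil\log\log n\rceil)$. For constant $k$ it is $\lceil k/2\rceil\log^*n\pm O(1)$. Without noise it is $\Theta(\log k+H)$. For every fixed number $r$ of rounds and every $k\ge 2r+1$, we also determine the number of comparisons up to logarithmic factors. All lower bounds hold in the plane.

## 1. INTRODUCTION

The skyline of a set of items consists of those that no other item matches or beats on every criterion. Groz and Milo [11] studied its computation when items are accessible only through unreliable comparisons, such as questions to crowd workers. Such questions are posted in batches. Their total number measures the price of a query, and the number of batches, or *rounds*, measures its delay.

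Sorting every dimension takes $O(\log n)$ rounds, but is wasteful when the skyline has only $k\ll n$ items. The output-sensitive algorithms of [11] instead extract skyline items one at a time, and their bounds on rounds contain a factor $k\log\log n$. Later work reduced the number of comparisons to the optimal $O(n\log 2k)$ in fixed dimension [10]. The tradeoff with rounds, raised in the conclusion of [11], is our subject.

One might expect randomization to remove the factor $k\log\log n$. Without noise, sampling finds a maximum with linearly many comparisons in constantly many rounds [17]. We show that skylines behave differently: their items can be nested so that an algorithm discovers them only two at a time.

**Contributions.** Fix $d\ge2$ and a constant error probability, and suppose that the algorithm is given a bound $k$ on the skyline size. Let $H=\min(k,\lceil\log\log n\rceil)$.

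- With $O(n\log 2k)$ noisy comparisons, the optimal number of rounds is
$$\Theta\big(\log k+H\,(1+\log^*n-\log^*H)\big).$$
Without noise it is $\Theta(\log k+H)$ (Theorem 1).
- For constant $k$, with $O(n)$ noisy comparisons, it is $\lceil k/2\rceil\log^*n\pm O(1)$ (Theorem 2).
- For a fixed number $r$ of rounds and $2r+1\le k\le n$, the optimal number of comparisons is $n\,\Phi_r(n,k)$ up to logarithmic factors (Theorem 3), where
$$\Phi_r(n,k)=\min_{0\le j<r}\big(n\,k^{2^j-1}\big)^{1/((r-j+1)2^j-1)}.$$

For instance, $\Phi_3=\min\big(n^{1/3},(nk)^{1/5},(nk^3)^{1/7}\big)$. In general $\Phi_r$ runs from $n^{1/(2^r-1)}$, the overhead of *deterministic* maximum finding, to $n^{1/r}$, the overhead of sorting.

For $k\le\log\log n$, our bound of $\Omega(k)$ rounds holds even with $O(2^kn)$ noiseless comparisons. In this range the factor $k$ in [11] therefore cannot be removed. For larger $k$, randomization gives $O(\log k+\log\log n)$ rounds.

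**Organization.** Section 2 fixes the model and the subroutines we use. Section 3 builds the hard inputs. Section 4 treats algorithms with an optimal number of comparisons, and Section 5 treats a fixed number of rounds. Section 6 discusses related work.

## 2. TECHNICAL PRELIMINARIES

### 2.1 Model and Notations

The input is a set $S$ of $n$ items with unknown orders $\le_1,\dots,\le_d$. Ties are allowed, but no two items tie on every dimension. We write $v\preceq w$ if $v\le_i w$ for all $i$. If also $v\ne w$, then $w$ *dominates* $v$. For a set $F$, $v\preceq F$ means that $v\preceq w$ for some $w\in F$. The undominated items form $\mathrm{Sky}(S)$.

A comparison asks whether $v\le_i w$. Each answer is flipped independently with a fixed probability $p\in[0,1/3]$, as in [7]. Our algorithms only need the error probability to be at most $p$. The questions of a round depend only on the answers of earlier rounds and on random bits.

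**Skyline computation problem:**
**Input:** $S$, and an integer $k\le n$ with $|\mathrm{Sky}(S)|\le k$.
**Objective:** return $\mathrm{Sky}(S)$ with error probability at most $\delta$.

We take $\delta=1/3$ unless stated otherwise. We count comparisons and rounds in the worst case, and other computation is free. Our algorithms abort if they are about to exceed their stated bounds, and we count this as an error. Logarithms are binary, and $\log^*x$ is the number of logarithms needed to bring $x$ to at most 1. We assume throughout that $n$ is large.

### 2.2 Sorting and maxima in parallel

LEMMA 1 ([11, Theorem 6], after [15]). *One can sort $m$ items with error probability $\delta$ using $O(m\log(m/\delta))$ comparisons and $O(\log m)$ rounds.*

To handle ties, break them by item name. One more round of repeated comparisons between neighbours then identifies them, within the same bounds.

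LEMMA 2. *For every $b\ge2$, the maximum of $m$ items can be found with error probability $1/b$, using $O(mb)$ comparisons and $\max(0,\log^*m-\log^*b)+O(1)$ rounds. If $p=0$, then $O(1)$ rounds suffice.*

This combines sampling [17] with Newman's filtering [16]; see also [9]. We need the dependence on $b$, so the Appendix gives a proof.

## 3. HARD INPUTS

All inputs in our lower bounds are planar. For $d>2$, make the other dimensions copies of the first.

A *block* is a set of items that are consecutive along both dimensions and appear in opposite orders along the two. *Crowning* an item $v$ of a block $A$ moves $v$ to the top of $A$ along both dimensions. The resulting *king* dominates the rest of $A$, and only comparisons between $v$ and other items of $A$ are affected. If we cut a block into smaller blocks and crown one item in each, the kings form its skyline.

A comparison is *inside* $A$ if both its items belong to $A$. These two items are then *touched in* $A$.

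Against an input distribution we may fix the algorithm's random bits. We also run algorithms on inputs with large skylines, stopping them before they exceed their bounds. To couple two runs, we use one table of flips, indexed by the serial number of the question.

### 3.1 Locating an item

LEMMA 3. *Fix a deterministic algorithm, the table of flips, an item $v$, a set $W$ of other items, a window of $\ell\ge1$ consecutive rounds, and $D\ge0$. Consider inputs that differ only in the position of $v$, which moves monotonically along each dimension with a parameter $x$. Suppose that comparisons of $v$ with items outside $W$ do not depend on $x$.*

*Call a run* quiet *if it compares $v$ with items of $W$ never before the window and at most $D$ times during it. Over all quiet runs together, at most $(1+D/\ell)^\ell-1$ items of $W$ are compared with $v$ during the window.*

PROOF. Quiet runs coincide before the window. We prove the bound by induction on $\ell$, for any family of runs that coincide before the window and respect the limit $D$.

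These runs ask the same questions in the first round of the window. Say $q\le D$ of them compare $v$ with $W$. This settles $\ell=1$. Each of the $q$ answers changes at most once as $x$ grows, so the runs split into at most $q+1$ groups with identical answers. By induction and the AM–GM inequality, the number of items is at most
$$q+(q+1)\Big(\big(1+\tfrac{D-q}{\ell-1}\big)^{\ell-1}-1\Big)\le(1+D/\ell)^\ell-1.\qquad\square$$

A first consequence is an analogue of the lower bounds for parallel sorting [2].

PROPOSITION 1. *Let $2\le k\le n/2$. A skyline algorithm with $r$ rounds and $Bn$ comparisons satisfies $(1+24B/r)^r\ge(k-1)/6$.*

PROOF. Create $k-1$ classes, class $x$ having a leader at $(x+\frac14,-x+\frac14)$. Give every other item $v$ an independent uniform class $x_v$ and place it at $(x_v+e_v,-x_v+e_v)$, for fixed distinct $e_v\in(0,\frac14)$.

Raising the first coordinate of $v$ to $x_v+\frac13$ adds $v$ to the skyline and affects only comparisons within its class. The algorithm must handle both inputs, so it compares $v$ with a member of its class with probability at least $1/3$.

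Some non-leader $v$ takes part in at most $4B$ comparisons on average, hence in more than $D=24B$ with probability at most $1/6$. Fix all randomness except $x_v$. By Lemma 3, the items compared with $v$ in quiet runs occupy at most $(1+D/r)^r$ classes. Thus $1/6\le(1+D/r)^r/(k-1)$. □

### 3.2 Hiding a king

Noise hides a randomly chosen king for about $\log^*$ rounds, provided that few items of its block have been touched before. The tower of thresholds below follows the idea of Goyal and Saks [9] for OR. We need a conclusion in total variation distance, so that the lemma can be applied repeatedly.

For $p>0$, put $\lambda=(1-p)/p$ and $\gamma=2\log(2\lambda)$.

LEMMA 4. *Fix an input with a block $A$ of $N$ items, and a deterministic algorithm that makes at most $Q$ comparisons inside $A$. Let $P$ be the law of the answers in the first $s+L$ rounds, and $P_v$ their law when $v\in A$ is crowned. Let $u$ be the expected fraction of $A$, under $P$, touched in $A$ during the first $s$ rounds.*

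*Let $0<\varepsilon\le1/2$, $N\ge\varepsilon^{-2}$ and $\beta\ge\max(1,Q/N)$. Suppose that $L=0$, or that $p>0$ and $L\le\log^*N-\log^*(4\gamma\beta/\varepsilon)-2$. Then:*

1. *The total variation distance between $P$ and $\bar P=\frac1N\sum_vP_v$ is at most $u+\varepsilon$.*
2. *If $O$ is a set of at most $1/\varepsilon$ items determined by these answers, then $\frac1N\sum_vP_v(v\in O)\le u+\varepsilon$.*

PROOF. If $L=0$, the runs with and without a crown on $v$ coincide unless $v$ is touched. Both claims follow, since $|O|/N\le\varepsilon$.

Otherwise define
$$D_1=4\beta/\varepsilon,\qquad D_{t+1}=D_t\lambda^{D_t},\qquad w_t=\lambda^{D_1+\dots+D_t}=D_{t+1}/D_1 .$$
We have $\gamma D_{t+1}\le\gamma2^{\gamma D_t/2}\le2^{\gamma D_t}$ and $D_{L+1}^2\le2^{\gamma D_{L+1}}$. Hence $\log^*(D_{L+1}^2)\le\log^*(\gamma D_1)+L+1<\log^*N$, which gives $N\ge D_{L+1}^2$.

We *abandon* $v$ at the start of the first round in which one of the following holds:

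- the round is among the first $s$, and $v$ is about to be touched in $A$;
- the round is $s+t$, and $v$ is about to take part in more than $D_t$ comparisons inside $A$.

Let $Z_v$ be the likelihood ratio, of $P_v$ to $P$, of the answers received before $v$ is abandoned (all answers if it never is).

Reveal the answers one at a time. Under $P$, each $Z_v$ is the final value of a martingale that starts at 1 and stays in $[0,w_L]$. A comparison inside $A$ changes at most two of these martingales, and other comparisons change none. Orthogonality of increments gives $\mathbb E(\sum_vZ_v-N)^2\le4w_L^2Q$. So the average $\bar Z=\frac1N\sum_v Z_v$ satisfies
$$\mathbb E|\bar Z-1|\le2w_L\sqrt{\beta/N}\le2\sqrt\beta/D_1\le\varepsilon/2 .$$

Suppose round $s+t$ contains $Q_t$ comparisons inside $A$. At its start we abandon at most $2Q_t/D_t$ items, each with $Z_v\le w_{t-1}$. Items abandoned in the first $s$ rounds have $Z_v=1$. Therefore
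$$\alpha:=\frac1N\sum_v\mathbb E\big[Z_v\mathbf 1_{v\text{ abandoned}}\big]\le u+\frac{2Q}{ND_1}\le u+\varepsilon/2 .$$

Since $d\bar P/dP\ge\frac1N\sum_vZ_v\mathbf 1_{v\text{ not abandoned}}$, the distance $\mathbb E(1-d\bar P/dP)_+$ is at most $\mathbb E|\bar Z-1|+\alpha$. This proves (1).

For (2), observe that $\alpha=\frac1N\sum_vP_v(v\text{ abandoned})$. The items of $O$ that are not abandoned contribute at most $w_L/(\varepsilon N)\le\varepsilon/2$. □

### 3.3 Nesting the kings

Two kings will dominate all of a block except a narrow gap at a random position, and we repeat the construction inside the gap. Until the algorithm notices the outer kings, it cannot concentrate its comparisons on the gap. Its search for the inner kings must then start almost afresh.

The parameters are integers $h\ge0$, $\ell\ge1$ and reals $Q>0$, $\beta_0\ge1$. Put $\varepsilon=16^{-h-1}$ and, for $1\le j\le h$,
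$$M_j=\frac2\varepsilon\Big(1+\frac{2\beta_{j-1}}{\varepsilon\ell}\Big)^\ell,\qquad\beta_j=2M_j\beta_{j-1}.$$
With $a=12/\varepsilon^2$, these definitions give
$$a\beta_j\le(a\beta_{j-1})^{\ell+1}\qquad\text{and}\qquad M_j\le(2/\varepsilon)\,e^{2\beta_{j-1}/\varepsilon}.\tag{1}$$
The parameters are *admissible* if $Q/\beta_h\ge\varepsilon^{-2}$ and, in addition, either $\ell=1$, or $p>0$ and
$$\ell\le\log^*(Q/\beta_h)-\log^*(4\gamma\beta_h/\varepsilon)-1.\tag{2}$$

DEFINITION 1. *Take admissible parameters and a block $I_0$ of size $N_0\ge Q/\beta_0$. A* nest *is planted in $I_0$ as follows. For $j=1,\dots,h$, cut $I_{j-1}$ into consecutive blocks $A_j,I_j,A'_j$, where $I_j$ has size $N_j=\lfloor N_{j-1}/M_j\rfloor$ and $|A_j|$ is uniform in $\{g,\dots,2g-1\}$ for $g=\lceil N_{j-1}/4\rceil$. Then crown a uniform item in each of $A_1,A'_1,\dots,A_h,A'_h,I_h$.*

A nest has $2h+1$ kings. By induction $N_j\ge Q/\beta_j$. Since $M_j\ge32$, both $A_j$ and $A'_j$ have at least $N_{j-1}/4$ items. In particular, Lemma 4 applies to all these blocks with $\beta=\beta_h$ and $L=\ell-1$.

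LEMMA 5. *Let $X_0$ be an input containing a block $I_0$ as above, fixed except that the order within $I_0$ is uniformly random. Consider a deterministic algorithm that makes at most $Q$ comparisons inside $I_0$ and uses fewer than $t_0+(h+1)\ell$ rounds. Let $u_0$ be the expected fraction of $I_0$ touched in $I_0$ during the first $t_0$ rounds on $X_0$.*

*When a nest is planted, the algorithm identifies the skyline items of $I_0$ with probability at most $16^hu_0+1/8$.*

PROOF. Let $X_j$ be the input in which only the kings of $A_1,A'_1,\dots,A_j,A'_j$ have been crowned. Put $t_j=t_0+j\ell$. Let $f_j$ be the fraction of $I_j$ touched in $I_j$ during the first $t_j$ rounds, and let $u_j$ be its expectation on $X_j$. We prove that
$$u_j\le16u_{j-1}+11\varepsilon.\tag{3}$$

*Step 1: bounding $f_j$ on $X_{j-1}$.* Call $v\in I_{j-1}$ *close* if, within $t_j$ rounds, it is compared with an item of $I_{j-1}$ whose rank differs from its own by less than $N_j$. Put $D=2\beta_{j-1}/\varepsilon$. A close item falls into one of three cases.

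- It is touched in $I_{j-1}$ within $t_{j-1}$ rounds. This accounts for an expected fraction $u_{j-1}$ of $I_{j-1}$.
- It takes part in more than $D$ comparisons inside $I_{j-1}$. There are at most $2Q/D\le\varepsilon N_{j-1}$ such items.
- The run is quiet for $v$, with $W=I_{j-1}\setminus\{v\}$ and the window $(t_{j-1},t_j]$.

For the last case, fix the set $I_{j-1}$, everything outside it, the flips, and the relative order of $W$. The rank of $v$ is then uniform among $N_{j-1}$ values. By Lemma 3, quiet runs compare $v$ with at most $\varepsilon M_j/2$ items of $W$. Each of them makes $v$ close for at most $2N_j$ ranks. So this case has probability at most $\varepsilon$.

The expected number of close items is thus at most $(u_{j-1}+2\varepsilon)N_{j-1}$. The run on $X_{j-1}$ does not depend on the $j$-th cut, which puts any given item in $I_j$ with probability at most $4N_j/N_{j-1}$. Every item touched in $I_j$ is close. Hence on $X_{j-1}$ we have $\mathbb Ef_j\le4u_{j-1}+8\varepsilon$.

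*Step 2: passing to $X_j$.* Condition on the order, all cuts, and the earlier kings. Then $f_j$ is a $[0,1]$-valued function of the answers in the first $t_j-1$ rounds, because these answers determine the questions of round $t_j$.

Apply Lemma 4(1) to $A_j$ with $s=t_{j-1}$. As $|A_j|\ge N_{j-1}/4$, crowning a random item of $A_j$ changes the law of these answers by at most $\theta=4u_{j-1}+\varepsilon$, on average over the conditioning.

After this change, the expected fraction of $A'_j$ touched in $A'_j$ within $t_{j-1}$ rounds is at most $4u_{j-1}+\theta$. Condition also on the king of $A_j$ and apply the lemma to $A'_j$. The second crown changes the law by at most $2\theta$ on average. Hence $u_j\le4u_{j-1}+8\varepsilon+3\theta$, which is (3).

*Step 3: the last king.* By (3), $u_h\le16^h(u_0+\varepsilon)=16^hu_0+1/16$. Let $O$ be the part of the output that lies in $I_0$ if this part has $2h+1$ items, and let $O$ be empty otherwise. By Lemma 4(2), applied to $I_h$ with $s=t_h$, the set $O$ contains the king of $I_h$ with probability at most $u_h+\varepsilon\le16^hu_0+1/8$. □

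## 4. DELAY WITH AN OPTIMAL NUMBER OF COMPARISONS

Recall that $H=\min(k,\lceil\log\log n\rceil)$. In the next two theorems, the lower bounds hold whatever constant is hidden in the number of comparisons.

THEOREM 1. *Fix $d\ge2$ and $p$, and let $1\le k\le n$. Among randomized algorithms that are given $k$ and make $O(n\log2k)$ comparisons, the optimal number of rounds is*

1. *$\Theta\big(\log k+H(1+\log^*n-\log^*H)\big)$ if $p>0$;*
2. *$\Theta(\log k+H)$ if $p=0$.*

THEOREM 2. *Fix $d\ge2$, $p>0$ and $k\ge1$. Among randomized algorithms that make $O(n)$ comparisons, the optimal number of rounds is $\lceil k/2\rceil\log^*n\pm O(1)$.*

### 4.1 Lower bounds

Apply Lemma 5 with $I_0=S$, $t_0=u_0=0$ and $Q=\beta_0n$. It shows that, for admissible parameters with $2h+1\le k$, every skyline algorithm with $Q$ comparisons needs at least $(h+1)\ell$ rounds.

PROOF OF THE LOWER BOUND IN THEOREM 2. Take $h=\lceil k/2\rceil-1$. Since $h$ and $\beta_0$ are constants, the second inequality in (1) bounds $\beta_h$ by a constant independent of $\ell$. Hence some $\ell=\log^*n-O(1)$ is admissible. □

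PROPOSITION 2. *A skyline algorithm with $O(2^Hn)$ comparisons needs $\Omega(H)$ rounds. If $p>0$, it needs $\Omega(H(1+\log^*n-\log^*H))$ rounds.*

PROOF. Take $h=\lceil H/2\rceil-1$ and $\beta_0=O(2^H)$. By (1),
$$\log(a\beta_h)\le(\ell+1)^h\cdot O(H).$$
For $\ell=1$ this is $O(\sqrt{\log n}\,\log\log n)$. Thus $Q/\beta_h\ge\sqrt n\ge\varepsilon^{-2}$, and $H/2$ rounds are needed.

Now let $p>0$ and $\Delta=\log^*n-\log^*H$. We are done if $\Delta$ is bounded, so suppose that it exceeds a large constant. Then $H\le\log\log\log n$. For $\ell=\lfloor\Delta/2\rfloor$ we get $\log(a\beta_h)\le\Delta^H\cdot O(H)=o(\log n)$. So again $Q/\beta_h\ge\sqrt n$, and
$$\log^*(4\gamma\beta_h/\varepsilon)\le\log^*\max(H,\Delta)+O(1).$$
The right side of (2) is therefore at least $\Delta-\log^*\Delta-O(1)\ge\ell$. Hence $(H/2)\lfloor\Delta/2\rfloor$ rounds are needed. □

PROOF OF THE LOWER BOUNDS IN THEOREM 1. Proposition 2 applies because $\log2k=O(2^H)$. For the term $\log k$, use Proposition 1, replacing $k$ by $\lfloor n/2\rfloor$ if it is larger. With $B=O(\log k)$ and $x=r/\log k$, it gives $x\log(1+O(1/x))=\Omega(1)$ for large $k$. This forces $x=\Omega(1)$. □

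### 4.2 Matching algorithms

**Peeling.** We first adapt the incremental algorithm of [11]. Let $F\subseteq\mathrm{Sky}(S)\subseteq R\subseteq S$. Order $R$ by putting the items $v\not\preceq F$ above the others, then by dimension $i$, then lexicographically. A comparison in this order can be simulated with error at most $1/3$ in one round, using $O(dk\log2dk)$ comparisons. The maximum is a skyline item, and it is new unless $F=\mathrm{Sky}(S)$.

PROOF OF THE UPPER BOUND IN THEOREM 2. Take $R=S$ and $F=\emptyset$. In each stage, compute the $d$ maxima for $i=1,\dots,d$ in parallel, using Lemma 2 with $b=3dk$, and add them to $F$. If they coincide, their common value dominates every other item $v\not\preceq F$, and the skyline is complete. Otherwise, unless the skyline was already complete, the stage finds at least two new items. So $\lceil k/2\rceil$ stages of $\log^*n+O(1)$ rounds suffice. □

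**Sampling.** Let $\mathrm{top}(v)$ be the lexicographically largest $w$ with $v\preceq w$, as in [10]. It is a skyline item. Given a set that contains it, we can find it by Lemma 2, putting the items $w\succeq v$ above the others and then ordering lexicographically. Each simulated comparison costs $O(d\log2d)$.

If $T$ consists of $s$ independent uniform samples from a set $R$, then
$$\mathbb E\,|\{v\in R: v\not\preceq\mathrm{top}(T)\}|\le k|R|/s.\tag{4}$$
Indeed, the map $\mathrm{top}$ splits $R$ into at most $k$ classes. A class of size $q|R|$ contributes only if it is missed, hence at most $q(1-q)^s|R|\le|R|/s$ in expectation.

Call $R$ *$c$-sparse* if it contains $\mathrm{Sky}(S)$ and at most $n/c^{16}$ other items. If $c>k$ and $c^{16}\le n$, this implies $|R|\le n/c^{15}$.

**Algorithm 1:** Skyline$(S,k,\delta)$

```
1  b ← ⌈c0·k/δ⌉, for a large constant c0
2  if n ≤ b^60, sort every dimension and return the skyline
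3  compute a b-sparse set R
4  if k ≤ ⌈log log n⌉, peel R for k stages and return the items found
5  c ← b
6  while c^16 ≤ n
7      make R c^(9/8)-sparse;  c ← c^(9/8)
8  return R
```

The following result completes Theorem 1. It holds for arbitrary $d$ and $\delta\le 1/3$.

PROPOSITION 3. *Algorithm 1 can be implemented with error probability $\delta$, using $O(dn\log(dk/\delta))$ comparisons and $O\big(\log(k/\delta)+H(1+\log^*n-\log^*H)\big)$ rounds. If $p=0$, it takes $O(\log(k/\delta)+H)$ rounds.*

PROOF. Line 2 follows from Lemma 1.

*Line 3.* Draw $b^{18}$ samples $T$, and split $S$ into at most $2n/b^{55}$ groups of size at most $b^{55}$. For each group $G$ in parallel, sort $G\cup T$ along all dimensions, with error $b^{-19}$ per group. For each $x\in T$, keep the lexicographically largest $w\succeq x$ in $G\cup T$, according to the computed orders.

At most $2n/b^{37}$ items are kept. They include $\mathrm{top}(T)$ whenever the at most $k$ groups containing skyline items are sorted correctly. Compute every $\mathrm{top}(x)$ among the kept items in parallel, using Lemma 2 with parameter $b^{19}$. This takes $O(n)$ simulated comparisons and fails with probability at most $1/b$.

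Now sort each $G\cup\mathrm{top}(T)$ in the same way, and discard the items of $G$ dominated by $\mathrm{top}(T)$. A skyline item is lost with probability at most $kb^{-19}$. By (4), runs that found $\mathrm{top}(T)$ contribute at most $knb^{-18}+nb^{-19}\le2nb^{-17}$ other survivors in expectation. By Markov's inequality, $R$ is $b$-sparse with probability $1-O(1/b)$.

This line costs $O(dn\log db)$ comparisons. It takes $O(\log b)$ rounds, plus those of one call to Lemma 2.

*Line 4.* Here $H=k$. Peel with $i=1$ only, using Lemma 2 with parameter $b^2$. The error is at most $1/b$, and the cost is $O(k\cdot|R|b^2\cdot dk\log2dk)=O(dn\log2dk)$. As $b\ge k$, each stage takes $O(1+\log^*n-\log^*k)$ rounds, or $O(1)$ if $p=0$.

*Line 7.* Draw $\lceil c^6\rceil$ samples $T$ from $R$, and compute $\mathrm{top}(T)$ within $R$ using parameter $c^7$. This takes $O(c^{13}|R|)=O(n/c^2)$ simulated comparisons. In one more round, test each item of $R$ for domination by each of the at most $k$ items found, with error $c^{-7}$ per pair. Discard the items reported dominated.

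A skyline item is lost with probability at most $k^2c^{-7}$. As above, the expected number of other survivors is at most $|R|(kc^{-6}+c^{-7})\le2nc^{-20}$. So the new set is $c^{9/8}$-sparse with probability $1-O(1/c)$.

The iteration costs $O(dn\log(2d)/c^2)$ comparisons. It takes $O(1)$ rounds, because $c\ge k>\log\log n$. After $O(\log\log n)$ iterations we have $c^{16}>n$, and then $R=\mathrm{Sky}(S)$.

The error probabilities sum to $O(1/b)$, which is at most $\delta$ for large $c_0$. □

## 5. A FIXED NUMBER OF ROUNDS

THEOREM 3. *Fix $d\ge2$, $p$ and $r\ge1$, and let $2r+1\le k\le n$. Every randomized $r$-round skyline algorithm makes $\Omega(n\,\Phi_r(n,k))$ comparisons. When $k$ is given, $O(n\,\Phi_r(n,k)\log n)$ comparisons suffice if $p=0$, and $O(n\,\Phi_r(n,k)\log^2n)$ suffice if $p>0$.*

### 5.1 Lower bound

We place many nests side by side. The algorithm spends its first rounds telling them apart, and must then divide its comparisons among them.

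PROOF. We may assume $p=0$, since noise can be simulated. Constants may depend on $r$. Consider a deterministic algorithm with $Bn$ comparisons, where $B=c\,\Phi_r(n,k)$ for a small constant $c>0$. For large $n$ we have $B\ge1$.

*Parameters.* Put
$$\eta=\frac{16^{-r}}{42r},\qquad D=\frac{6B}\eta,\qquad\Lambda=1+D,\qquad K=\min\Big(\Big\lfloor\frac k{2r+1}\Big\rfloor,\lfloor\Lambda^r\rfloor\Big).$$
Let $t\ge0$ be the largest integer with $\Lambda^t-1\le\eta K$. Then $t\le r-1$, and we put $h=r-1-t$. If $K=\lfloor\Lambda^r\rfloor$ then $h=0$. So in all cases $K^{2^h-1}=\Theta(k^{2^h-1})$. Further put
$$m=\Big\lceil\frac{\max(1,\Lambda^{t+1}/K)}\eta\Big\rceil,\qquad\mu=\frac{n-2K}{Km},\qquad Q=\frac{16Bn}K,\qquad\beta_0=\frac{2Q}\mu,\qquad\ell=1.$$

We have $n-2K\ge n/3$ and $\Lambda^{t+1}>\eta K$. Hence $1\le\beta_0\le96Bm=O(B^{t+2}/K)$. By (1), $\beta_h=O(\beta_0^{2^h})$, so
$$\frac Q{\beta_h}=\Omega\Big(\frac{n\,k^{2^h-1}}{B^{(t+2)2^h-1}}\Big).$$
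Since $t+2=r-h+1$, the definition of $\Phi_r$ makes these parameters admissible when $c$ is small. In particular $\mu=2Q/\beta_0\ge512$.

*The input.* Divide $[0,1)$ into $K$ equal *zones*, and each zone into $m$ equal *cells*. Give $n-2K$ *ordinary* items independent uniform positions $x$, and place them at $(x,-x)$. Then treat each zone as follows.

1. Choose a uniformly random *special* cell.
2. Add a new item to each of the two parts of the zone beside that cell, and crown it in its part. A part may contain no other item.
3. Plant a nest in the special cell if it has at least $\mu/2$ items. Otherwise crown a random item of the cell, if there is one.

Finally, assign the item names by a uniform permutation. Call this input $X$. Each zone has at most $2h+3\le2r+1$ kings, so $|\mathrm{Sky}(X)|\le k$.

Choose a uniform zone $z$. Let $I_0$ be the set of items in its special cell, and let $X_0$ be $X$ without the crowns in $I_0$.

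*Claim: on $X_0$, the expected number of items touched in $I_0$ within $t+1$ rounds is at most $21r\eta\mu$.*

Fix an ordinary item $y$, before names are assigned. It suffices to bound by $21r\eta$ the probability that $y$ is touched in $I_0$, conditioned on $y\in I_0$. We can sample $X_0$ under this conditioning as follows. Draw $X$ and let $z$ be the zone of $y$. Remove the crowns in $z$, declare the cell of $y$ special, and crown the two added items in their new parts. The result differs from $X$ only in comparisons inside zone $z$ that involve a king of $X$.

Consider the run on $X$. The item $y$ lies in a special cell with probability $1/m\le\eta$. It takes part in at most $6B$ comparisons on average, hence in more than $D$ with probability at most $\eta$. As $y$ moves among the non-special cells, the rest of the input does not change. So Lemma 3, applied to the first $t$ rounds and to the first $t+1$ rounds, gives
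$$\Pr(y\text{ is touched in its zone within }t\text{ rounds})\le2\eta+\frac{\Lambda^t-1}K\le3\eta,\tag{5}$$
$$\Pr(y\text{ is touched in its cell within }t+1\text{ rounds})\le2\eta+\frac{\Lambda^{t+1}}{Km}\le3\eta.\tag{6}$$
Here added items belong to their zone but to no cell, and (5) is trivial if $t=0$.

Next, exchange the names of $y$ and the $i$-th king of its zone. This preserves the distribution of $X$. The two runs ask the same questions up to and including the first round in which either name is touched in the zone. In one of the two runs, the touched name belongs to $y$. By (5), this king is therefore touched in its zone within $t$ rounds with probability at most $6\eta$.

If no king of the zone is so touched, the runs on $X$ and $X_0$ ask the same questions in the first $t+1$ rounds. By (6), the probability in question is at most $3\eta+6(2r+1)\eta\le21r\eta$. This proves the claim.

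*Conclusion.* By Chebyshev's inequality, $|I_0|<\mu/2$ has probability at most $4/\mu\le1/128$. On $X$, the expected number of comparisons inside $I_0$ is at most $Bn/K$. Stopping the algorithm before it exceeds $Q$ such comparisons therefore matters with probability at most $1/16$. It cannot increase the number of touched items.

Condition on $z$, the names in $I_0$, and the input outside $I_0$. When $|I_0|\ge\mu/2$, Lemma 5 applies with $t_0=t+1$, because $r<t_0+h+1$. By the claim, $\mathbb E[u_0\mathbf 1_{|I_0|\ge\mu/2}]\le42r\eta$. So the algorithm succeeds with probability at most
$$\tfrac1{128}+\tfrac1{16}+16^h\cdot42r\eta+\tfrac18<\tfrac13.\qquad\square$$

### 5.2 Upper bound

We combine sorting by random pivots [3] with the elimination of dominated buckets [10].

PROOF. Repeating each question $O(\log n)$ times reduces the noisy case to $p=0$. Break ties in each dimension lexicographically. This preserves the skyline and costs a constant factor.

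Let $B=\Phi_r(n,k)$, $w_0=n$, and
$$w_{t+1}=w_t\cdot\frac{\min(n,kw_t)}{nB}.$$
After $t$ rounds we maintain a set $R\supseteq\mathrm{Sky}(S)$. For each dimension we know an ordered partition of $R$ into buckets of consecutive items, each of size at most $\max(1,w_t)$. If $w_t\le1$, the orders on $R$ are known and we are done.

Otherwise, discard $v$ if some item lies in a strictly higher bucket in every dimension. Each survivor shares a bucket with a skyline item in some dimension, so now $|R|\le d\min(n,kw_t)$.

In each bucket, draw $\lceil4(w_t/w_{t+1})\ln n\rceil$ uniform pivots and compare them with the whole bucket. This costs $O(nB\log n)$ in total. The new buckets are the pivots and the gaps between them. Any $\lfloor w_{t+1}\rfloor+1$ consecutive items of a bucket avoid the pivots with probability at most $n^{-4}$. A union bound shows that the invariant holds throughout with high probability.

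Let $j$ attain the minimum in $\Phi_r$. Bound $\min(n,kw_t)$ by $n$ in the first $r-j$ rounds, which gives $w_{r-j}\le n/B^{r-j}$. Bound it by $kw_t$ in the last $j$ rounds, so that $x_t=kw_t/(nB)$ satisfies $x_{t+1}\le x_t^2$. Then
$$w_r\le\frac{nB}k\Big(\frac k{B^{r-j+1}}\Big)^{2^j}=1.\qquad\square$$

## 6. RELATED WORK

**Skylines with noisy comparisons.** Besides full sorting, Groz and Milo [11] give two algorithms for computing skylines:

| Comparisons | Rounds |
|---|---|
| $O(dk^2n\log(k/\delta))$ | $O(k\log\log n\cdot\log^*d\cdot\log^*k)$ |
| $O(dkn\log(dk/\delta))$ | $O(k\log\log n\cdot\log k)$ |

Unlike ours, these are deterministic and do not need to know $k$. Groz, Mallmann-Trenn, Mathieu and Verdugo [10] obtain $O(dn\log(dk/\delta))$ comparisons, also without knowing $k$. Proposition 3 matches that count when $k$ is given. Its use of small groups follows Chan [6].

**Rounds for maxima and sorting.** In Valiant's parallel comparison model, deterministic maximum finding with linearly many comparisons takes $\Theta(\log\log n)$ rounds [19]. For fixed $r$, it takes $\Theta(n^{1+1/(2^r-1)})$ comparisons in $r$ rounds [14]. These lower bounds pass to deterministic skyline algorithms, but they fail for randomized maximum finding [17]. Gopi et al. [8] obtain the same exponent for randomized approximate maximum finding, using comparators that answer adversarially on close pairs. Theorem 3 needs only truthful comparisons in two linear orders.

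Tradeoffs are also known for randomized sorting [2, 3], selection [5] and sorted top-$k$ [4]. For constant $k$, the last problem needs only near-linearly many comparisons in three rounds. The lower bounds of [4], like ours, show that early rounds contain few comparisons among the items that matter.

**Rounds under noise.** Computing OR with linearly many noisy queries takes $\Theta(\log^*n)$ rounds [9, 16]. Goyal and Saks [9] also treat noisy maxima, and Agarwal et al. [1] find a similar $\log^*$ behaviour for the most biased coins. We claim no novelty for the order of growth at $k=1$. The new point in Theorem 2 is that this delay is incurred $\lceil k/2\rceil$ times in succession.

**Parallel geometry.** Gupta and Sen [12, 13] give output-sensitive PRAM algorithms for convex hulls and vector maxima. For planar hulls with $k$ vertices and optimal work, they achieve expected time $O(\log k\cdot\log\log n)$, and $O(\log k)$ when $\log k=\Omega(\log\log n)$. Sen [18] proves lower bounds for hulls in parallel algebraic decision trees. We know of no earlier lower bound of $\Omega(\min(k,\log\log n))$ rounds for randomized skyline computation.

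## 7. CONCLUSION AND FUTURE WORK

In fixed dimension and with a known bound on the skyline size, we determined the delay of randomized algorithms that make an optimal number of comparisons. Small skylines force a sequential search, and noise slows each of its steps.

Several questions remain. Theorem 3 leaves logarithmic gaps and does not cover $k\le2r$. Our lower bounds apply when $k$ is unknown, but we have not shown that they can be matched in that setting. We also do not know the optimal number of rounds for deterministic algorithms, or when $d$ grows with $n$.

## 8. REFERENCES

[1] A. Agarwal, S. Agarwal, S. Assadi, and S. Khanna. Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. In *COLT*, 2017.

[2] N. Alon and Y. Azar. The average complexity of deterministic and randomized parallel comparison-sorting algorithms. *SIAM J. Comput.*, 17(6), 1988.

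[3] N. Alon, Y. Azar, and U. Vishkin. Tight complexity bounds for parallel comparison sorting. In *FOCS*, 1986.

[4] M. Braverman, J. Mao, and Y. Peres. Sorted top-k in rounds. In *COLT*, 2019.

[5] M. Braverman, J. Mao, and S. M. Weinberg. Parallel algorithms for select and partition with noisy comparisons. In *STOC*, 2016.

[6] T. M. Chan. Optimal output-sensitive convex hull algorithms in two and three dimensions. *Discrete Comput. Geom.*, 16(4), 1996.

[7] U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 23(5), 1994.

[8] S. Gopi, G. Kamath, J. Kulkarni, A. Nikolov, Z. S. Wu, and H. Zhang. Locally private hypothesis selection. In *COLT*, 2020.

[9] N. Goyal and M. Saks. Rounds vs. queries tradeoff in noisy computation. *Theory of Computing*, 6, 2010.

[10] B. Groz, F. Mallmann-Trenn, C. Mathieu, and V. Verdugo. Skyline computation with noisy comparisons. In *IWOCA*, 2020. arXiv:1710.02058.

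[11] B. Groz and T. Milo. Skyline queries with noisy comparisons. In *PODS*, 2015.

[12] N. Gupta and S. Sen. Optimal, output-sensitive algorithms for constructing planar hulls in parallel. *Comput. Geom.*, 8, 1997.

[13] N. Gupta and S. Sen. Faster output-sensitive parallel algorithms for 3D convex hulls and vector maxima. *J. Parallel Distrib. Comput.*, 63, 2003.

[14] R. Häggkvist and P. Hell. Graphs and parallel comparison algorithms. *Congr. Numer.*, 29, 1980.

[15] F. T. Leighton, Y. Ma, and C. G. Plaxton. Breaking the $\Theta(n\log^2n)$ barrier for sorting with faults. *J. Comput. Syst. Sci.*, 54(2), 1997.

[16] I. Newman. Computing in fault tolerant broadcast networks and noisy decision trees. *Random Struct. Algorithms*, 34(4), 2009.

[17] R. Reischuk. Probabilistic parallel algorithms for sorting and selection. *SIAM J. Comput.*, 14(2), 1985.

[18] S. Sen. Lower bounds for parallel algebraic decision trees, parallel complexity of convex hulls and related problems. *Theor. Comput. Sci.*, 188, 1997.

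[19] L. G. Valiant. Parallelism in comparison problems. *SIAM J. Comput.*, 4(3), 1975.

## Appendix

### Proof of Lemma 2

It suffices to obtain error $O(1/b)$, since $b$ can be multiplied by a constant. A tournament of arity $q$ splits the items into groups of $q$, plays all matches within each group, and continues with the winners. On $m$ items it takes $O(mq)$ matches and $\lceil\log m/\log q\rceil$ rounds.

If $m\le b^{24}$, use arity $\lceil\sqrt b\rceil$ and decide each match by the majority of $O(\log b)$ comparisons. Otherwise proceed in three steps.

*Step 1.* Sample $\lceil m^{1/3}\rceil$ items and find their maximum $z$ in one round, comparing each pair $O(\log m)$ times. The expected number of items above $z$ is at most $m^{2/3}$. It exceeds $m^{3/4}$ with probability at most $m^{-1/12}\le1/b$.

*Step 2.* Put $a_0=b$ and $a_{t+1}=\min(m,2^{a_t})$. In round $t=0,1,\dots$ of this step, compare every other remaining item with $z$, with error $a_t^{-3}$, and discard those reported smaller. Stop after the first round with $a_t=m$. This takes at most $\log^*m-\log^*b+2$ rounds. If $p=0$, one round suffices.

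The maximum is discarded with probability $O(b^{-3})$. Some item below $z$ survives with probability at most $m^{-2}$.

Round 0 costs $O(m\log b)$ comparisons, and the items above $z$ cost $O(m)$ over all rounds. In round $t\ge1$, the items below $z$ have expected cost $O(m\,a_{t-1}^{-3}\log a_t)=O(m\,a_{t-1}^{-2})$. These expectations sum to $O(m)$, so the step costs $O(mb)$ except with probability $1/b$.

*Step 3.* At most $m^{3/4}+1$ items remain. Run a tournament of arity $\lceil m^{1/8}\rceil$, deciding each match by $O(\log m)$ comparisons. This takes $O(m)$ comparisons and $O(1)$ rounds. □
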